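# Damped Bundle Method for Nonsmooth DC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized bundle method for minimizing a difference of convex (DC) functions $f=f_1-f_2$ that is bounded below. It stops almost surely with $\varepsilon$-subgradients of $f_1$ and $f_2$, at a common point, that differ by at most $\delta$. Suppose that $f$ and $f_2$ have Lipschitz constants $L$ and $M$ within distance $\varepsilon/\delta$ of the initial level set, where $\delta\le L\le M$, and let $\Delta$ be the initial gap. Then the expected number of oracle calls is $O((1+\Delta/\varepsilon)LM/\delta^2)$ in every dimension. Thus the constant of the DC decomposition enters linearly, whereas it enters quadratically in the standard estimate. The method needs no knowledge of $L$, $M$ or $\Delta$. A variant that knows these constants attains the same bound with unbiased noisy subgradients. In the noisy model we show that the bound is optimal up to a factor $O_\eta((M/L)^\eta)$ for every $\eta\in(0,1)$, provided that $\Delta/\varepsilon\ge C_\eta(M/L)^\eta$, $\delta$ is small and the dimension is large.

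**Keywords:** Nonsmooth optimization, DC functions, Bundle methods, Oracle complexity, Lower bounds

## 1 Introduction

We study the unconstrained DC problem

$$\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}$$

in which the components $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex. Given $\delta,\varepsilon>0$, we call $x$ a *$(\delta,\varepsilon)$-critical point* if

$$\|\xi_1-\xi_2\|\le\delta\quad\text{for some }\xi_1\in\partial_\varepsilon f_1(x),\ \xi_2\in\partial_\varepsilon f_2(x).\tag{2}$$

Joki, Bagirov, Karmitsa and Mäkelä [13, Theorem 5.8] proved that their proximal bundle method PBDC reaches such a point in finitely many steps. They assume a compact level set and known Lipschitz constants for both components, and they give no bound on the number of steps. Later work produced simpler methods with small bundles [4, 9] and a method for Clarke stationarity [14]. We keep the criterion (2) and ask what it costs.

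Two Lipschitz constants are involved: the constant $L$ of the objective and the constant $M\ge L$ of $f_2$. They can be far apart. For instance, the minimum of $m$ convex $L$-Lipschitz functions $\varphi_j$ is $L$-Lipschitz, while its usual second component $\max_j\sum_{i\ne j}\varphi_i$ can have the constant $(m-1)L$.

Let $\Delta\ge\varepsilon$ bound $f(x_0)-\inf f$. The best dimension-free estimates for (2) that we can derive from earlier work are the following two.

- The DC algorithm (DCA) [2] needs $O(\Delta/\varepsilon)$ convex subproblems [1]. Solving them by a subgradient method on balls of radius $\varepsilon/\delta$ gives $O(\Delta M^2/(\varepsilon\delta^2))$ oracle calls.
- A Goldstein stationary point of radius $\varepsilon/(4M)$ and tolerance $\delta$ satisfies (2). Randomized methods for such points [7, 8, 20, 21] therefore give, at best, $O(\Delta L^2M/(\varepsilon\delta^3))$ calls. Their rate for the Goldstein problem is optimal among zero-respecting methods [17].

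The deterministic Goldstein bound of [16] has an additional factor, and the guarantee in [12] concerns another criterion and uses bounds on the individual components.

Our main result, Theorem 5.3, replaces both estimates by

$$O\Big(\Big(1+\frac\Delta\varepsilon\Big)\frac{LM}{\delta^2}\Big)\tag{3}$$

expected calls, for $\delta\le L\le M$. This gains a factor $M/L$ over the first and $L/\delta$ over the second. The method uses the oracle of [13] and stops with the certificate (2), but it needs neither compactness nor known constants. Unlike PBDC, it is randomized. The new ingredient is a *damped* cutting plane, in which the subgradient of $f_2$ at the current iterate receives a weight of only about $L/M$. The remaining weight goes to the subgradient at the trial point, so that the large parts of the two components cancel.

We also examine whether (3) can be improved. It remains valid for unbiased noisy subgradients when the constants are known (Theorem 5.5). In that model it is optimal up to $O_\eta((M/L)^\eta)$ among all randomized methods, for $\Delta/\varepsilon\ge C_\eta(M/L)^\eta$, small $\delta$ and large $n$ (Theorem 6.5). With exact subgradients, deterministic methods need $\Omega(M/\delta)$ calls in large dimension, even when $L=12\delta$ and $\Delta=8\varepsilon$ (Theorem 6.1). For randomized methods with exact subgradients, we do not determine the optimal dependence on $M/L$.

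Several tools are borrowed. Aggregation is due to Kiwiel [15] and is used for DC problems in [4]. Sampling on the trial segment comes from [21], and perturbing the direction to reach points of differentiability comes from [8]. The noisy variant follows the online-to-nonconvex conversion of [7]. The lower bounds use resisting oracles [19], zero-chains in random directions [5], random suppression of coordinates [3] and a radial modification [10, 18]. To our knowledge, the bound (3) and the multilevel functions of Section 6.2 are new.

Section 2 fixes the notation, and Section 3 introduces the damped cutting planes. The algorithm is stated in Section 4 and analyzed in Section 5. Lower bounds are proved in Section 6, and Section 7 concludes.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $x/\|x\|$ is read as $0$ at $x=0$. For convex $h$ and $\alpha\ge0$, let

$$\partial_\alpha h(x)=\{\xi\mid h(y)\ge h(x)+\xi^T(y-x)-\alpha\ \text{ for all }y\},$$

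and write $\partial h=\partial_0h$. If $\xi_i\in\partial_\varepsilon f_i(x)$ for $i=1,2$, then every $h\in\mathbb R^n$ satisfies

$$(\xi_1-\xi_2)^Th\le f_1(x+h)-f_1(x)+f_2(x-h)-f_2(x)+2\varepsilon.\tag{4}$$

An *exact oracle* returns at $x$ the values $f_i(x)$ and arbitrary subgradients $\xi_i(x)\in\partial f_i(x)$, $i=1,2$.

An *$(L,M)$-noisy oracle* returns the exact values and a freshly drawn pair $(G_1,G_2)$ whose distribution depends only on $x$ and satisfies

$$\xi_i(x):=\mathbb EG_i\in\partial f_i(x),\qquad \mathbb E\|G_1-G_2\|^2\le L^2,\qquad \mathbb E\|G_2\|^2\le M^2.\tag{5}$$

This covers components that are averages over data and are sampled at the same data point. Condition (5) implies that $f$ is $L$-Lipschitz and $f_2$ is $M$-Lipschitz.

Rescaling the variables and the function values preserves the ratios $\Delta/\varepsilon$, $L/\delta$ and $M/\delta$. In proofs we may therefore give $\delta$ and $\varepsilon$ any convenient values.

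## 3 Damped cutting planes for DC functions

Let $x$ be the current iterate and $\zeta=\xi_2(x)$. A *bundle element* at $x$ is a triple $(p_1,p_2,\alpha)$ with $p_i\in\partial_\alpha f_i(x)$ for $i=1,2$. Its *slope* is $g=p_1-p_2$. Convex combinations of bundle elements are bundle elements, and an element with $\|g\|\le\delta$ and $\alpha\le\varepsilon$ certifies (2).

For a trial point $y$, consider the linearization errors

$$\alpha_i(y)=f_i(x)-f_i(y)+\xi_i(y)^T(y-x)\ge0,$$

so that $\xi_i(y)\in\partial_{\alpha_i(y)}f_i(x)$. Given $\lambda\in(0,1]$, the *damped element* generated by $y$ is

$$p_1'=\xi_1(y),\qquad p_2'=(1-\lambda)\xi_2(y)+\lambda\zeta,\qquad \alpha'=\alpha_1(y)+\alpha_2(y).\tag{6}$$

It is a bundle element at $x$, with slope

$$g'=\xi_1(y)-\xi_2(y)+\lambda(\xi_2(y)-\zeta).\tag{7}$$

Where the components are differentiable, $g'$ is the gradient of $f+\lambda D$, where $D(y)=f_2(y)-f_2(x)-\zeta^T(y-x)$. The choice $\lambda=1$ gives the DCA subproblem in its Bregman form [11]. For $\lambda=L/M$ the function $f+\lambda D$ need not be convex, but its Lipschitz constant is at most $3L$. The following lemma takes the place of convexity.

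**LEMMA 3.1.** *Let $d\in\mathbb R^n$, let $s$ be uniform on $(0,1)$ and let $y=x+sd$. Then the element (6) satisfies*

$$\mathbb E\Big[g'^Td-\frac\lambda2\alpha'\Big]\ge\Big(1-\frac\lambda2\Big)\big(f(x+d)-f(x)\big)+\lambda\,\mathbb E\big[f(y)-f(x)\big].$$

*Proof.* The functions $h_i(s)=f_i(x+sd)-f_i(x)-s\zeta^Td$ are convex and vanish at $0$, and $h_2\ge0$. For almost every $s$ we have $h_i'(s)=(\xi_i(y)-\zeta)^Td$, and hence $\alpha_i(y)=sh_i'(s)-h_i(s)$. Put $\varphi(s)=h_1(s)-h_2(s)=f(x+sd)-f(x)$. Integration gives

$$\mathbb E\,g'^Td=\varphi(1)+\lambda h_2(1),\qquad \mathbb E\,\alpha_i(y)=h_i(1)-2\int_0^1h_i.$$

The left side of the claim is therefore equal to

$$\Big(1-\frac\lambda2\Big)\varphi(1)+\lambda\int_0^1\varphi+2\lambda\int_0^1h_2,$$

and the last term is nonnegative. □

## 4 Minimization algorithm

The method keeps one aggregate element, whose quality is measured by

$$w=N+\alpha/\varepsilon,\qquad\text{where } N=\sqrt{1+\|g\|^2/\delta^2}.$$

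It also keeps running estimates $\ell\le\mu$ of $L$ and $M$, and their ratio is the damping parameter.

**ALGORITHM 4.1.** Damped bundle method

**Data:** A starting point $x_0$ and tolerances $\delta,\varepsilon>0$.

**Step 0.** *(Initialization)* Set $x=x_0$, $\ell=\mu=\delta$, $\zeta=\xi_2(x)$ and $(p_1,p_2,\alpha)=(\xi_1(x),\zeta,0)$.

**Step 1.** *(Stopping condition)* Let $g=p_1-p_2$. If $\|g\|\le\delta$ and $\alpha\le\varepsilon$, then STOP.

**Step 2.** *(Search direction)* Set $\lambda=\ell/\mu$. Independently draw $e$ uniformly from the ball $\|e\|\le\delta/(32\ell)$ and $s$ uniformly from $(0,1)$. Put

$$d=-\frac{\lambda\varepsilon}{2\delta}\Big(\frac{g}{\delta N}+e\Big),\qquad y=x+sd,\qquad \bar y=x+d.$$

Call the oracle at $y$ and $\bar y$, and form the element (6).

**Step 3.** *(Parameter update)* Set, in this order,

$$\ell\leftarrow\max\{\ell,\|\xi_1(y)-\xi_2(y)\|,\|\xi_1(\bar y)-\xi_2(\bar y)\|\},\qquad \mu\leftarrow\max\{\mu,\ell,\|\xi_2(y)-\zeta\|\}.$$

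**Step 4.** *(Serious step)* Let $\rho=f(x)-\min\{f(x),f(y),f(\bar y)\}$. If $\rho\ge\lambda\varepsilon/24$, then move $x$ to the better of $y$ and $\bar y$, set $\zeta=\xi_2(x)$ and $(p_1,p_2,\alpha)=(\xi_1(x),\zeta,0)$, and go to Step 1.

**Step 5.** *(Null step)* Replace $(p_1,p_2,\alpha)$ by the convex combination of it and (6) that minimizes $w$. Go to Step 1.

Step 5 is a convex problem in one variable, and the whole method stores $O(n)$ numbers.

## 5 Convergence

### 5.1 Exact subgradients

Let $\mathcal F_0=\{x\mid f(x)\le f(x_0)\}$, and let $\Omega$ be the set of points at distance less than $\varepsilon/\delta$ from $\mathcal F_0$. We make two assumptions, in which $\delta\le L\le M$.

- **A1** We have $f(x_0)-\inf f\le\Delta<\infty$.
- **A2** The function $f$ is $L$-Lipschitz on $\Omega$, and $\|\xi-\xi'\|\le2M$ whenever $\xi\in\partial f_2(x)$, $\xi'\in\partial f_2(y)$, $x\in\mathcal F_0$ and $\|y-x\|<\varepsilon/\delta$.

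The second part of **A2** holds if $f_2$ is $M$-Lipschitz on $\Omega$. If $\mathcal F_0$ is compact, as in [13], both assumptions hold automatically with some constants.

In the two lemmas below we take $\delta=\varepsilon=1$ and consider an iteration that does not stop. Plain symbols refer to its beginning and the subscript $+$ to its end. Expectations are conditional on the past.

Since $x\in\mathcal F_0$ and $\|d\|<1$, both trial points lie in $\Omega$. Each has a density, so almost surely both components are differentiable there and $\|\xi_1-\xi_2\|\le L$ there. Hence $1\le\ell\le L$ and $\ell\le\mu\le2M$ throughout.

Put $P=\ell\mu$ and $Q=P_+-P\ge0$. By (7), $\|g'\|\le\ell_++\ell\mu_+/\mu\le2\ell P_+/P$. Moreover, $\ell_+^2-\ell^2\le2\mu_+(\ell_+-\ell)$. Consequently

$$\|g'\|\le2\ell+2Q,\qquad \ell_+^2-\ell^2\le2Q.\tag{8}$$

The rate at which $w$ decreases in the direction of the new element is

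$$z=(g-g')^Tg/N+\alpha-\alpha'.$$

We measure the progress of the iteration by

$$Z=\frac1w\Big(z+\frac{\|g'\|}{32\ell}+\frac{3\rho}\lambda\Big).$$

**LEMMA 5.1.** *We have $\mathbb EZ\ge1/2$ and $Z\le4\ell+3Q+3\rho/\lambda$.*

*Proof.* Let $v=\|g\|^2/N+\alpha=w-1/N$. The stopping test has failed, so $\|g\|>1$ or $\alpha>1$. In both cases $v\ge1/N$, and thus $v\ge w/2$.

Apply Lemma 3.1 for fixed $e$, divide by $\lambda/2$ and average over $e$. This gives

$$\mathbb E\big[-g'^Tg/N-g'^Te-\alpha'\big]\ge-\frac2\lambda\Big(1+\frac\lambda2\Big)\mathbb E\rho\ge-\frac3\lambda\mathbb E\rho.$$

Since $z=v-g'^Tg/N-\alpha'$ and $\|e\|\le1/(32\ell)$, we obtain $\mathbb EZ\ge v/w\ge1/2$. The second claim follows from $z\le w+\|g'\|$, $w\ge1$ and (8). □

Next, define

$$\psi_\ell(w)=128\ell^2(1-1/w)+8\ln w$$

and the nonnegative potential

$$V=\psi_\ell(w)+6600LM\big(f(x)-\inf f\big)+270(2LM-P).$$

**LEMMA 5.2.** *Almost surely, $V-V_+\ge Z-3/8$.*

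*Proof.* Consider first a serious step. Then $w_+\le(1+\ell_+^2)^{1/2}$, so (8) gives

$$\psi_{\ell_+}(w_+)\le132\ell_+^2\le132\ell^2+264Q.$$

Furthermore, $P\rho=\ell^2\rho/\lambda\ge\max\{\ell^2/24,\rho/\lambda\}$ and $P\le2LM$. By Lemma 5.1,

$$V-V_+\ge3300P\rho-132\ell^2+6Q\ge5\ell^2+3\rho/\lambda+6Q\ge Z.$$

In a null step we have $3\rho/\lambda<1/8$ and $w_+\le w$, and (8) gives

$$V-V_+\ge\psi_\ell(w)-\psi_\ell(w_+)+14Q.\tag{9}$$

If $Q>\ell$, then $Z\le7Q+1/8$, and the claim follows.

Otherwise $\|g'\|\le4\ell$, and so $\|g'-g\|^2/(2N)\le16\ell^2+w$. Give the new element the weight $\theta=w/(8(16\ell^2+w))\in(0,1)$. The inequality $\sqrt{N^2+a}\le N+a/(2N)$ shows that

$$w_+\le w-\theta z+\theta^2\frac{\|g'-g\|^2}{2N}\le w-\theta\Big(z-\frac w8\Big).$$

The function $\psi_\ell$ is concave, and $\psi_\ell'(w)=1/(\theta w)$. Therefore

$$\psi_\ell(w)-\psi_\ell(w_+)\ge\frac zw-\frac18\ge Z-\frac38,$$

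because $\|g'\|/(32\ell)$ and $3\rho/\lambda$ are both at most $1/8$. Now apply (9). □

The main result follows from these two lemmas.

**THEOREM 5.3.** *Let $\delta,\varepsilon>0$ and assume **A1** and **A2**. With any exact oracle, Algorithm 4.1 stops almost surely at a point $x\in\mathcal F_0$ with*

$$p_1\in\partial_\varepsilon f_1(x),\qquad p_2\in\partial_\varepsilon f_2(x),\qquad\|p_1-p_2\|\le\delta.$$

*The expected number of iterations, each of which makes two oracle calls, is at most*

$$6\cdot10^4\Big(1+\frac\Delta\varepsilon\Big)\frac{LM}{\delta^2}.$$

*Proof.* The aggregate is always a bundle element at the current iterate, so the certificate is valid whenever the method stops.

Take $\delta=\varepsilon=1$, and let $K$ be the number of completed iterations. By Lemmas 5.1 and 5.2, each iteration decreases $V$ by at least $1/8$ in conditional expectation. Since $V\ge0$, we get $\mathbb E\min\{K,j\}\le8V_0$ for every $j$, and hence $\mathbb EK\le8V_0$.

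The sum rule for Clarke subdifferentials [6] gives $\partial f_1(x_0)\subseteq\partial f(x_0)+\partial f_2(x_0)$. Thus the initial slope has norm at most $L+2M\le3M$, and

$$V_0\le128+24M+6600LM\Delta+540LM\le6600(1+\Delta)LM.\qquad\square$$

**REMARK 5.4.** For $M=L$ the theorem has the optimal order for exact oracles, in the parameter range below. Let $f$ be $L$-Lipschitz and $\kappa$-weakly convex, and take $f_2=\frac\kappa2\|\cdot\|^2$ and $\varepsilon=\delta^2/\kappa$. Then **A2** holds with $M=L$, and (2) implies

$$f(y)+\tfrac\kappa2\|y-x\|^2\ge f(x)-(1+\sqrt2)\delta\|y-x\|-\varepsilon\quad\text{for all }y.$$

Inserting the minimizer of $f+\kappa\|\cdot-x\|^2$ shows that the corresponding Moreau envelope has a gradient of norm at most $11\delta$ at $x$. By Li and Pan [18, Theorem 3.1], finding such a point takes $\Omega(\kappa\Delta L^2/\delta^4)$ calls in large dimension, also for randomized methods, when $\Delta\le L^2/\kappa$ and $11\delta\le\min\{L,\sqrt{\kappa\Delta}\}/512$. This matches (3).

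### 5.2 Noisy subgradients

With noise the certificate cannot be computed, but Lemma 3.1 still applies to the mean subgradients.

**THEOREM 5.5.** *Let $\delta\le L\le M$ and $\Delta>0$ be known, and assume **A1**. Given an $(L,M)$-noisy oracle, a $(\delta,\varepsilon)$-critical point can be found with probability at least $3/4$ in $O((1+\Delta/\varepsilon)LM/\delta^2)$ calls.*

*Proof.* Take $\delta=\varepsilon=1$ and set

$$\lambda=L/M,\qquad\tau=\lambda/2,\qquad T=\lceil(48L)^2\rceil,\qquad S=\lceil24\Delta/\lambda\rceil,\qquad\gamma=\tau/(3L\sqrt T).$$

We run $S$ stages. A stage with center $x$ starts from $d_1=0$. For $t=1,\dots,T$, draw $y_t$ uniformly from $[x,x+d_t]$, make fresh calls at $y_t$ and $x$, and put

$$\hat g_t=G_1(y_t)-G_2(y_t)+\lambda\big(G_2(y_t)-G_2(x)\big).$$

Let $d_{t+1}$ be the projection of $d_t-\gamma\hat g_t$ onto the ball $\|d\|\le\tau$. At the end of the stage, choose $t$ uniformly. The next center $x_+$ is $x+d_t$ or $y_t$, with probabilities proportional to $1-\lambda/2$ and $\lambda$. The output is the center of a uniformly chosen stage.

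Let $g_t$ and $\alpha_t$ be the slope and the error of the element (6) generated by $y_t$, and let bars denote averages over $t$. Then $g_t$ is the conditional mean of $\hat g_t$, and $\mathbb E\|\hat g_t\|^2\le9L^2$. Hence $\mathbb E\|\bar{\hat g}-\bar g\|\le3L/\sqrt T$.

For $\|u\|\le\tau$, expanding $\|d_{t+1}-u\|^2$ gives the usual estimate [22]

$$\sum_t\hat g_t^T(d_t-u)\le\frac{\tau^2}{2\gamma}+\frac\gamma2\sum_t\|\hat g_t\|^2.$$

Maximizing over $u$ and taking expectations, we find

$$\frac1T\sum_t\mathbb E\,g_t^Td_t+\tau\,\mathbb E\|\bar g\|\le\frac{6L\tau}{\sqrt T}\le\frac\tau8.$$

Lemma 3.1 now yields

$$\tau\,\mathbb E[\|\bar g\|+\bar\alpha]\le\tau/8+(1+\lambda/2)\,\mathbb E[f(x)-f(x_+)].$$

Summing over the stages shows that the output stage satisfies $\mathbb E[\|\bar g\|+\bar\alpha]\le1/8+3\Delta/(\lambda S)\le1/4$. By Markov's inequality, its averaged element certifies (2) with probability at least $3/4$. The number of calls is $2ST=O((1+\Delta)LM)$. □

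## 6 Lower bounds

Throughout this section $x_0=0$. A method may output any point and need not supply a certificate.

### 6.1 Deterministic methods

**THEOREM 6.1.** *Let $M\ge40\delta$, $T=\lfloor M/(40\delta)\rfloor$ and $n\ge17T$. For every deterministic method that makes fewer than $T$ calls, there are a problem (1) and an exact oracle for which the output is not $(\delta,\varepsilon)$-critical. Here $f$ is $12\delta$-Lipschitz, $f_2$ is $M$-Lipschitz and $f(0)-\inf f\le8\varepsilon$.*

*Proof.* Take $\delta=\varepsilon=1$ and $m=16T$. Regard the output as the last of the queries $x_1,\dots,x_T$. During the run we choose orthonormal vectors $e_1,\dots,e_m$ with $e_i$ orthogonal to $x_1,\dots,x_{\min\{i,T\}}$. Put

$$u_t=m^{-1/2}\sum_{i\ge t}e_i,\qquad u=u_1,\qquad v_t=u_t-(m-t+1)m^{-1/2}e_t.$$

Then $v_t$ is orthogonal to $u$ and to $x_1,\dots,x_t$. Define the convex functions

$$f(x)=4\|x\|-8\min\{u^Tx,2\},\qquad f_2(x)=\max_{c\in\mathcal C}c^Tx,\qquad f_1=f+f_2.$$

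The finite set $\mathcal C$ consists of alternating sums $8(v_{t_1}-v_{t_2}+\cdots)$ with increasing indices. Initially it contains only the empty sum.

At the query $x_t$, choose a current member $c$ that maximizes $c^Tx_t$. Extend its sum by the term $\pm8v_t$ and add the result to $\mathcal C$. Of these two vectors, let $c^0$ have an even number of terms and $c^1$ an odd number. Every later member agrees at $x_t$ with a current one, so both vectors are subgradients of the final $f_2$ at $x_t$. Return the function values and

$$\xi_2=c^0,\qquad \xi_1=\frac{4x_t}{\|x_t\|}+\begin{cases}c^1-8u&\text{if }u^Tx_t<2,\\ c^0&\text{otherwise.}\end{cases}$$

A repeated query receives its earlier answer. Both $c^0$ and $c^1-8u$ lie in the span of $e_1,\dots,e_t$, so the answer does not depend on the vectors still to be chosen.

An alternating sum of the $u_t$ has norm at most $1$. Hence $\|c\|\le8(1+\sqrt{Tm})\le40T\le M$ on $\mathcal C$. The claims about $f$ are immediate.

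The output $x$ satisfies $u^Tx\le\|x\|/4$. If $u^Tx\le1$, the right side of (4) with $h=u$ is at most $-2$. Otherwise $\|x\|>4$, and with $h=-x$ it equals $2-f(x)\le2-2\|x\|<-\|x\|$. In both cases (2) fails. □

### 6.2 Multilevel test functions

We now build a function whose variables can only be discovered gradually, although every point before the end admits a long descent step along which both components are nearly affine. Two operations are alternated. *Chaining* places copies of a function in sequence. *Lifting* adds variables in which the function is affine over a longer distance.

Fix integers $J\ge3$ and $k\ge1$. The positive constants $C,c$ depend only on $J$ and on the order of a derivative. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\nu=1-\chi$ and $[q]_r=\chi(\|q\|/r)\,q$. For $0\le l\le J$ let

$$\sigma_l=k^{l-1},\qquad\tau_l=B_lk^l,\qquad r_l=\sigma_l/B_l,$$

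where the constants $B_l\ge2$ are chosen successively in Lemma 6.2.

Each variable $v_e$ has a *level* $l(e)$, a positive integer *rank*, and possibly a *predecessor* $e^-$. We write $\nabla_l$ for the gradient in the variables of level $l$, and

$$\partial_e=\frac\partial{\partial v_e}-\frac\partial{\partial v_{e^-}},$$

where the second term is omitted if $e$ has no predecessor. Define the seminorm

$$|h|_v^2=\sum_{e:\ |v_e|\le12\tau_{l(e)}}h_e^2/\sigma_{l(e)}^2.$$

For a smooth scalar or vector function $\Phi$, the notation $\Phi\preceq A$ means that

$$\|D^p\Phi(v)[h_1,\dots,h_p]\|\le CA\,|h_1|_v\cdots|h_p|_v\quad\text{for all }p\ge0\text{ and all }v,h_1,\dots,h_p.$$

By the Leibniz rule these bounds multiply under products. Also, for scalar $\Phi$, the bound $\Phi\preceq A$ implies $\nabla_l\Phi\preceq A/\sigma_l$.

A *block of level $l$* is a pair $(E,\Gamma)$ of smooth functions of variables with levels at most $l$ and ranks in $\{1,\dots,k^l\}$. At most $(l+1)k^l$ variables have level $l$, and one variable of each rank is distinguished as its *leaf*. We require the following.

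- **B1** We have $E\preceq k^l$ and $\Gamma\preceq1$.
- **B2** At every point, $\|\nabla_lE\|\ge2^{-l}$ or $\Gamma=1$.
- **B3** Let $1\le j\le k^l$, and suppose that all variables of rank at least $j$ vanish. Then $\Gamma=0$. Moreover, $|\partial_eE|\le1$ for the leaf of rank $j$, and $\partial_eE=0$ for every other $e$ of rank at least $j$.

The functions $E(v)=-[v]_2$ and $\Gamma(v)=\nu(v)$ of one variable form a block of level $0$.

To chain a block of level $l$, take $m$ copies $v^1,\dots,v^m$ of its variables and raise the ranks in $v^i$ by $(i-1)k^l$. Add variables $t_1,\dots,t_m$ of level $l$ without predecessors, where $t_i$ has rank $ik^l$. With $\tau=\tau_l$ and $r=r_l$, set

$$\omega_i(t)=\nu\Big(\frac{t_{i-1}}{3\tau}\Big)\,\chi\Big(2\sum_{j\ge i}\nu(t_j/\tau)^2\Big),\qquad \Psi(t)=\sum_{i=1}^m\big([t_i]_{6\tau}-[t_i]_r\big),$$

where the first factor of $\omega_1$ is $1$. The *chain* is

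$$\hat E=-\Psi(t)+\sum_{i=1}^m\omega_i(t)\big(E(v^i)-[t_i]_r\,\Gamma(v^i)\big).$$

**LEMMA 6.2.** *If $B_l$ is a sufficiently large constant, the following hold with constants independent of $m$ and $k$.*

*(i) We have $\hat E+\Psi\preceq k^l$, $|\hat E|\le Cmk^l$ and $|D^2\hat E(v)[h,h]|\le Ck^l|h|_v^2$. If $m=k$, then $\hat E\preceq k^{l+1}$ and $\nabla_l\hat E\preceq k$.*

*(ii) If $|t_m|<6\tau$, then $\|\nabla_l\hat E\|\ge2^{-l-1}$.*

*(iii) The assertions of **B3** about $\partial_e$ hold for $\hat E$ and $1\le j\le mk^l$.*

*Proof.* (i) On the support of $\omega_i$ we have $|t_j|\le2\tau$ for $j\ge i$ and, if $i>1$, $|t_{i-1}|\ge3\tau$. These closed supports are therefore disjoint.

The second factor of $\omega_i$ vanishes unless $S=\sum_{j\ge i}\nu(t_j/\tau)^2\le1$. On that set, the Cauchy–Schwarz inequality bounds the derivative of $S$ of order $p\ge1$ by $C\tau^{-p}$, and this derivative involves only coordinates with $|t_j|\le2\tau$. Hence $\omega_i\preceq1$. Since locally at most one $\omega_i$ is present, $\hat E+\Psi\preceq k^l$.

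Each summand of $\Psi$ is supported in $|t_i|\le12\tau$ and bounded by $Ck^l$, and its derivative of order $p\ge1$ is bounded by $C\sigma_l^{1-p}$. Thus $\Psi\preceq mk^l$, $\nabla_l\Psi\preceq\sqrt m$ and $|D^2\Psi[h,h]|\le C\sigma_l|h|_v^2$. The remaining claims follow.

(ii) The block does not depend on $B_l$. Hence the constants in $|E|\le Ck^l$, $|\Gamma|\le C$ and $\|\nabla_l\Gamma\|\le C/\sigma_l$ do not depend on it either. If $2r\le|t_i|\le6\tau$ for some $i$, then

$$|\partial\hat E/\partial t_i+1|\le Ck^l/\tau=C/B_l\le1/2.$$

Otherwise, let $i$ be the smallest index such that $|t_j|<2r$ for all $j\ge i$. Then $i=1$ or $|t_{i-1}|>6\tau$, so $\omega_i=1$ near $t$. If $\Gamma(v^i)=1$, then $\partial\hat E/\partial t_i=-1$. If $\Gamma(v^i)\ne1$, then by **B2** the gradient in the level $l$ variables of $v^i$ has norm at least $2^{-l}-2rC/\sigma_l\ge2^{-l-1}$.

(iii) Let the rank $j$ belong to the $i$th copy. Then $t_i=\dots=t_m=0$. Near such a point $\omega_{i+1},\dots,\omega_m$ vanish, and neither $\Psi$ nor any weight depends on $t_i,\dots,t_m$. The variables of rank at least $j$ thus occur only in $\omega_i\,(E(v^i)-t_i\Gamma(v^i))$. Since $t_i=0$, $\Gamma(v^i)=0$ and $0\le\omega_i\le1$, the claim follows from **B3**. □

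To lift, take the chain with $m=k$. For each of its variables of level $l$, add a successor of level $l+1$ and rank $k^{l+1}$. Let $q$ be the vector of these new variables. With $\sigma=\sigma_{l+1}=k^l$ and $\hat\Gamma=\nu(t_k/\tau_l)$, define

$$E^+=\chi\Big(\frac{\|q\|}{2\sigma}\Big)\big(\hat E+q^T\nabla_l\hat E\big),\qquad \Gamma^+=1+\chi\Big(\frac{\|q\|}{\sigma}\Big)\big(\hat\Gamma-1+q^T\nabla_l\hat\Gamma\big).$$

**LEMMA 6.3.** *The pair $(E^+,\Gamma^+)$ is a block of level $l+1$.*

*Proof.* There are at most $k((l+1)k^l+1)\le(l+2)k^{l+1}$ new variables. Both cutoff factors are $\preceq1$, and $[q]_\sigma,[q]_{2\sigma}\preceq k^l$. Together with Lemma 6.2(i), $\hat\Gamma\preceq1$ and $\nabla_l\hat\Gamma\preceq k^{-l}$, this gives **B1**.

If $\|q\|\ge2\sigma$ or $|t_k|\ge6\tau_l$, then $\Gamma^+=1$. Otherwise $\nabla_{l+1}E^+=\nabla_l\hat E$, and Lemma 6.2(ii) gives **B2**.

In the situation of **B3** we have $q=0$ and $t_k=0$, so $\Gamma^+=0$. For an old variable, $\partial_eE^+=\partial_e\hat E$, and Lemma 6.2(iii) applies. For a new variable, both terms of $\partial_eE^+$ equal $\partial\hat E/\partial v_{e^-}$ and cancel. □

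Starting from level $0$, we obtain a block of level $J$. Let $F$ be the chain of $m\ge1$ copies of it. Define $H_l$ by $H_l''(s)=\chi(s/(12\tau_l))$ and $H_l(0)=H_l'(0)=0$, and put

$$F_2(v)=C_0k^J\sum_e\sigma_{l(e)}^{-2}H_{l(e)}(v_e),\qquad F_1=F+F_2.$$

Since $D^2F_2(v)[h,h]\ge C_0k^J|h|_v^2$, Lemma 6.2(i) shows that $F_1$ and $F_2$ are convex for a large constant $C_0$. The gradients and Hessians of $F$ and $F_2$ are bounded, and so is $F_2(2v)-2F_2(v)$. These bounds may depend on $k$ and $m$. Also $F_2\ge F_2(0)=0$.

Finally, we change coordinates. Let $z_e=v_e+z_{e^+}$ if $e$ has a successor $e^+$, and $z_e=v_e$ otherwise. Then $\partial/\partial z_e=\partial_e$. Ranks do not decrease along successors, so all $z_e$ of rank at least $j$ vanish exactly when all such $v_e$ do. From now on, norms and gradients refer to $z$. We denote by $z_*$ the coordinate $t_m$ of the outermost chain, which has rank $mk^J$.

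**LEMMA 6.4.** *There are constants $\delta_0\in(0,1/2)$ and $c_0>0$ such that the following hold with $s=c_0k^{J-2}$ and $\varepsilon_0=\delta_0s$.*

*(i) If $|z_*|\le1$, there is a unit vector $h$ with*

$$F_1(z+sh)-F_1(z)+F_2(z-sh)-F_2(z)\le-6\varepsilon_0.$$

*(ii) If all coordinates of $z$ of rank at least $j\ge1$ vanish, then*

$$\nabla F(z)=a+b_0,\qquad\nabla F_2(z)=a'+b_1+\dots+b_J.$$

*Here $a$ and $a'$ are the restrictions of the gradients to ranks below $j$, and $b_l$ is supported on ranks below $j+k^l$. Moreover, $\|b_0\|\le1$ and $\|b_l\|^2\le Ck^{2J+6-l}$ for $l\ge1$.*

*Proof.* (i) Move only the variables $v_e$ of level $J$, in the direction $-\nabla_JF$. A unit displacement of these variables has length between $1$ and $\sqrt{J+1}$ in the coordinates $z$. By Lemma 6.2(ii), the normalized direction $h$ satisfies

$$\nabla F(z)^Th\le-2^{-J-1}/\sqrt{J+1}=:-12\delta_0.$$

The second derivatives of $F_1$ and $F_2$ along $h$ are everywhere at most $Ck^J\sigma_J^{-2}=Ck^{2-J}$. The expression in (i) is thus at most $-12\delta_0s+Ck^{2-J}s^2$. Take $c_0=6\delta_0/C$.

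(ii) We may assume $j\le mk^J$. The statement about $F$ is Lemma 6.2(iii). If $e$ has rank at least $j$, then $v_e=0$. Hence $\partial_eF_2\ne0$ is possible only if $e$ has a predecessor of rank below $j$.

Let $b_l$ collect these entries for the variables $e$ of level $l$. Such an $e$ was created by a lift, and it has the last rank of a block of level $l$ that also contains $e^-$. This must be the unique block of level $l$ that contains the rank $j$. Therefore $b_l$ is supported on ranks below $j+k^l$ and has at most $Ck^l$ nonzero entries. Each is bounded by $Ck^J\sigma_{l-1}^{-2}\tau_{l-1}\le Ck^{J+3-l}$. □

### 6.3 Randomized methods with noisy subgradients

**THEOREM 6.5.** *For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Let $0<L\le M$, $\varepsilon>0$ and $\Delta\ge C_\eta\varepsilon(M/L)^\eta$. For every sufficiently small $\delta>0$ there is a dimension $n$ in which every randomized method making at most*

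$$c_\eta\,\frac\Delta\varepsilon\,\frac{LM}{\delta^2}\Big(\frac LM\Big)^\eta\tag{10}$$

*calls finds a $(\delta,\varepsilon)$-critical point with probability less than $1/2$, for some problem (1) satisfying **A1** and some $(L,M)$-noisy oracle.*

*Proof.* Choose $J\ge3$ with $5/(J+3)\le\eta$, and let $k=\lfloor(M/L)^{1/(J+3)}\rfloor$. Rescale so that $\delta=\delta_0$ and $\varepsilon=\varepsilon_0$. Since $|F|\le Cmk^J$, the choice $m=\lfloor\Delta/(2Ck^J)\rfloor$ ensures $2\sup|F|\le\Delta$. As $k^2\le(M/L)^\eta$, a large $C_\eta$ gives $m\ge1$, and then

$$mk^J\ge ck^{J-2}\Delta/\varepsilon.\tag{11}$$

Let $\Lambda\ge1$ bound $\|\nabla F\|$ and $\|\nabla F_2\|$. The numbers $k$, $m$ and $\Lambda$ do not depend on the original $\delta$, whereas the rescaled $L$ tends to infinity as the original $\delta$ tends to zero.

*The problem.* Write $x=(x_e)_e$ with $x_e\in\mathbb R^D$, where $D$ is chosen last. Let $u_e\in\mathbb R^D$ be independent uniformly distributed unit vectors, and put $z=Ux=(u_e^Tx_e)_e$. Define

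$$f(x)=\max\{F(Ux)+2\delta\|x\|,\ 6\Lambda(\|x\|-R)\},$$

$$f_2(x)=\max\{F_2(Ux),\ 2\Lambda(\|x\|-5R)\},\qquad f_1=f+f_2.$$

The radius $R\ge4s$ is large and independent of $D$ and $U$. In $f$, the first term is the larger one for $\|x\|\le3R/4$ and the second for $\|x\|\ge3R/2$. In $f_2$, the first term attains the maximum for $\|x\|\le5R$, and only the second does for $\|x\|>10R$.

On $\|x\|<5R$ the function $f_1$ is a maximum of convex functions, and on $\|x\|>3R/2$ it is a sum of convex functions. It is therefore locally convex, and hence convex. Assumption **A1** holds because $f(0)=F(0)$ and $f\ge\inf F$.

*Its critical points.* We show that (2) forces $\|x\|\le R/2$ and $|z_*|>1$, by applying (4) in three cases.

- If $\|x\|\le R/2$ and $|z_*|\le1$, use the displacement $sU^Th$ with $h$ from Lemma 6.4(i). The right side of (4) is at most $-6\varepsilon+2\delta s+2\varepsilon=-2\delta s$.
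- If $R/2<\|x\|\le2R$, use $-x$. The right side is at most $F(0)-F(z)+F_2(2z)-2F_2(z)+2\varepsilon-2\delta\|x\|$. This is below $-\delta\|x\|$ for large $R$.
- If $\|x\|>2R$, use $-Rx/(2\|x\|)$. Since $f_2$ is $2\Lambda$-Lipschitz, the right side is at most $-3\Lambda R+2\Lambda R+2\varepsilon$. This is below $-\delta R/2$ for large $R$.

In each case $\|\xi_1-\xi_2\|>\delta$.

*The oracle.* Let $\pi=C_1/L^2$ with a large constant $C_1$, and put

$$T=\Big\lfloor\frac{mk^J}{8(J+1)\pi}\Big\rfloor,\qquad\pi'=\frac1{8T}.$$

If the original $\delta$ is small, then $\pi\le\Lambda^{-2}$ and $T\ge1$. Obtain $z^\circ$ from $z$ by setting to zero all entries of absolute value at most $\gamma$. The Hessians are bounded, so we can fix $\gamma\in(0,1)$ such that this rounding changes $\nabla F$ and $\nabla F_2$ by at most $\sqrt{\pi'}$.

Apply Lemma 6.4(ii) at $z^\circ$ with the smallest admissible $j$. Draw independent Bernoulli variables $\beta,\beta_0,\dots,\beta_J$ with $\mathbb E\beta=\pi'$ and $\mathbb E\beta_l=\pi k^{-l}$, and set

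$$\hat G=a+\frac{\beta_0}\pi b_0+\frac\beta{\pi'}\big(\nabla F(z)-\nabla F(z^\circ)\big),$$

$$\hat G_2=a'+\sum_{l=1}^J\frac{\beta_lk^l}\pi b_l+\frac\beta{\pi'}\big(\nabla F_2(z)-\nabla F_2(z^\circ)\big).$$

These vectors have means $\nabla F(z)$ and $\nabla F_2(z)$. Their second moments are at most $C/\pi$ and $Ck^{2J+6}/\pi$, respectively.

Let $G=U^T\hat G+2\delta x/\|x\|$ if the first term of $f$ attains the maximum, and $G=6\Lambda x/\|x\|$ otherwise. Likewise, let $G_2=U^T\hat G_2$ if the first term of $f_2$ attains the maximum, and $G_2=2\Lambda x/\|x\|$ otherwise. The oracle returns $G_1=G+G_2$ and $G_2$.

The two local descriptions of $f_1$ above show that $\mathbb EG_1\in\partial f_1(x)$, and clearly $\mathbb EG_2\in\partial f_2(x)$. Since $k^{J+3}\le M/L$, condition (5) holds when $C_1$ is large enough.

*The run of a method.* Consider $T$ calls followed by an output. Say that $e$ is *disclosed* once $u_e$ has entered an answer through a nonzero entry of $\hat G$ or $\hat G_2$. We claim that each of the following events has probability at most $1/8$.

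1. The variable $\beta$ equals $1$ in some call.
2. The sum of $\sum_{l=0}^Jk^l\beta_l$ over all calls is at least $mk^J$.
3. A query or the output has norm at most $10R$ and satisfies $|z_e|>\gamma$ for some $e$ that was not disclosed earlier.

The first bound is a union bound. The second is Markov's inequality, since the sum has mean $T(J+1)\pi$.

For the third, fix $e$ and condition on all randomness except $u_e$. Until $e$ is disclosed, each new point depends on $u_e$ only through the earlier numbers $u_e^Tx_e$. Orthonormalize the successive vectors $x_e$. Given the earlier inner products, the part of $u_e$ orthogonal to the earlier directions is rotation invariant. Each new inner product therefore has second moment at most $1/(D-T)$, and the projection of $u_e$ onto the span of these vectors has second moment at most $(T+1)/(D-T)$. Hence the event occurs for this $e$ with probability at most $(10R/\gamma)^2(T+1)/(D-T)$. A union bound over $e$ gives the claim for large $D$.

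Suppose that none of the three events occurs. A query of norm above $10R$ discloses nothing. At any other query, $z^\circ$ is supported on disclosed coordinates. By Lemma 6.4(ii), the largest disclosed rank then grows by at most $\sum_lk^l\beta_l$. It therefore stays below $mk^J$, and $z_*$ is never disclosed. The output has norm above $10R$ or satisfies $|z_*|\le\gamma$, so it is not $(\delta,\varepsilon)$-critical.

The success probability is thus at most $3/8$ on average over $U$, and hence for some $U$. Finally, (11) and $k^{J-2}\ge c(M/L)^{1-\eta}$ show that $T$ is at least the quantity (10). □

## 7 Conclusions

Damping the contribution of the second component gives a randomized bundle method that certifies the stopping condition of PBDC in $O((1+\Delta/\varepsilon)LM/\delta^2)$ expected oracle calls. It requires only **A1** and **A2**, and it does not need to know their constants. For noisy subgradients and in the range of Theorem 6.5, the exponent of $M/L$ in this bound cannot be lowered.

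Two questions remain open for exact oracles. We do not know whether a randomized method can have a smaller exponent of $M/L$, or whether a deterministic method can attain (3). Our constants have not been optimized, and we have not tested the method numerically.
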